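# Optimal rates of model averaging with missing responses at random and a sparse propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what missing responses cost in model averaging. The response is bounded and its regression function is arbitrary. The propensity score is bounded away from 0 and 1, and is logistic with at most $d$ nonzero coefficients among $q$ sub-Gaussian, well-conditioned covariates. Put $\rho=d\log(q)/n$. Given $S$ bounded candidate predictors, we compete with the best candidate, the best convex combination, or (under a leverage condition) the best weights in $[0,1]^S$. Under growth conditions that include $\rho\log n\to0$ and $d\le q^{1/2-\kappa}$, the minimax regret in each case is the complete-data rate plus $\rho^2$.

For the first benchmark this rate is attained in polynomial time. For the other two, a semidefinite program pays $\min(\sqrt S\rho^2\log q,\rho)$ in place of $\rho^2$. Suppose that $S$ and $d$ are powers of $n$, that $q\ge n^3$ is polynomial in $n$, and that the hypergraphic planted clique conjecture holds. Then no polynomial-time procedure improves the resulting rate by a power of $n$. In this regime, convex averaging of $S\ge n$ models keeps its complete-data exponent up to sparsity $n^{3/4}$, but in polynomial time only up to $n^{1/2}$.

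## 1. Introduction

Xie, Yan and Tang (2021) extended the high-dimensional model averaging of Ando and Li (2014) to responses missing at random. They fit a sparse propensity model, choose weights by inverse probability weighted cross-validation, and prove that the ratio of the resulting loss to the best loss tends to one. Their theory requires a minimum signal condition on the propensity coefficients and a large oracle risk. It leaves open how much accuracy is lost because the missingness mechanism is unknown and high-dimensional, and whether inverse weighting is the best way to limit that loss. We answer both questions in terms of the regret, which is the excess risk over the best weights.

For complete data the optimal regrets are known (Nemirovski, 2000; Tsybakov, 2003; Lecué, 2013; Lecué and Rigollet, 2014). With estimated nuisance functions, doubly robust bounds add the product of the squared errors of the propensity and regression estimators (Foster and Syrgkanis, 2023; Lan and Syrgkanis, 2024; Kramer et al., 2026). Model averaging is meant for cases where no regression model is trusted. The second factor then need not vanish, and the added term has order $\rho$.

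For one scalar mean, Wang and Shah (2024) reduced the bias from $\sqrt\rho$ to about $\rho$ without a regression model. They also discussed linear projections of treatment effects, and Gu et al. (2026) obtained related scalar results for general learners. However, an error $\rho$ in each correlation between the response and a candidate still gives only a regret bound of order $\rho$ on the simplex.

Our procedure builds on the idea of Wang and Shah, which is to choose correction terms by matching moments with an auxiliary sample. We choose a single vector of corrections that balances all relevant contrasts of the candidates, each relative to its own size. The curvature of the risk then turns $\rho$ into $\rho^2$, even with exponentially many candidates for the first two benchmarks. Competing with the best candidate needs only pairwise contrasts. Competing with the best average needs many more, and we show that the resulting computational difficulty belongs to the problem itself.

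We treat the candidates as given, as they are when screening and fitting use separate data. We also assume a bounded response and measure risk out of sample. Our results therefore do not contain the in-sample, delete-one theorem of Xie et al. (2021).

## 2. Properties of the balanced model-averaging procedure

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $\delta$ indicates that $Y$ is observed. Let $U=U(X)\in\mathbb R^q$ be the covariates of the propensity model, and let $F=F(X)\in\mathbb R^S$ collect the candidate predictions. Write $\mu(X)=E(Y\mid X)$ and $R(\omega)=E(Y-\omega^\top F)^2$. The regret of $\hat\omega$ against a benchmark set $\mathcal W_0$ is
$$\mathcal E(\hat\omega)=R(\hat\omega)-\min_{\omega\in\mathcal W_0}R(\omega).$$
With $\Lambda$ the probability simplex in $\mathbb R^S$, we study three problems.

| Problem | $\hat\omega$ lies in | $\mathcal W_0$ | Complete-data rate $\psi_n$ |
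|---|---|---|---|
| Selection | $\Lambda$ | vertices of $\Lambda$ | $\log(S)/n$ |
| Simplex | $\Lambda$ | $\Lambda$ | $S/n$ if $S\le\sqrt n$; otherwise $\{\log(eS/\sqrt n)/n\}^{1/2}$ |
| Cube | $[0,1]^S$ | $[0,1]^S$ | $S/n$ |

Let $\|\cdot\|$ denote the Euclidean or operator norm. Fix $K\ge4$, and regard $K$ and $d$ as known.

**Assumption 1.** Almost surely $|Y|\le1$ and $\max_s|F_s|\le1$. Also, $\Pr(\delta=1\mid X,Y)=\pi(X)=\operatorname{expit}(\gamma^\top U)$, where $\|\gamma\|_0\le d$ and $|\gamma^\top U|\le K$.

**Assumption 2.** For every unit vector $v$, $E\exp\{(v^\top U)^2/K^2\}\le2$ and $E(v^\top U)^2\ge1/K$.

Assumption 1 combines missingness at random with overlap, and Assumption 2 is a usual design condition for the logistic Lasso. Nothing is assumed about the form of $\mu$, the dependence between $F$ and $U$, or the smallest nonzero coefficient of $\gamma$.

**Assumption 3.** $q\ge n$, $d\ge\log n$, $\rho\log n\to0$, $S\to\infty$ and $\log S=o(n)$.

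**Assumption 4** (cube problem only)**.** $S\log S=o(n)$, and almost surely $(\omega^\top F)^2\le KS\,E(\omega^\top F)^2$ for all $\omega\in\mathbb R^S$.

Assumption 3 lets $q$ and $S$ grow faster than any power of $n$. Assumption 4 bounds the leverage of the candidates. Let $\mathcal P$ be the class of laws satisfying the assumptions for the problem at hand. All $O_p$ statements are upper bounds that hold uniformly over $\mathcal P$.

The procedure uses disjoint subsamples $I_0,I_1,I_2$ of size $m=\lfloor n/3\rfloor$. Write $P_k$ for the average over $I_k$, and $[z]_\tau$ for $z$ clipped to $[-\tau,\tau]$.

*Step 1.* Let $\lambda_n=C_0\sqrt{\log(q)/n}$, with $C_0=C_0(K)$ large enough. Let $\hat\gamma$ minimize
$$P_0\{\log(1+e^{w^\top U})-\delta w^\top U\}+\lambda_n\|w\|_1$$
over $w$. Put $\hat\pi_i=\operatorname{expit}([\hat\gamma^\top U_i]_{K+1})$ and $g_i^\circ=\delta_iY_i/\hat\pi_i$. Then $|g_i^\circ|\le M_0:=1+e^{K+1}$.

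*Step 2.* For $g\in[-M_0,M_0]^{I_2}$ and a function $h$ of $X$, define
$$\Delta_g(h)=P_2\{g(1-\hat\pi)hU\}-P_1\{g^\circ(1-\hat\pi)hU\},\qquad \|h\|_n^2=(P_1+P_2)h^2 .$$
Let $\|z\|_{(d)}=\max_{|A|=d}\|z_A\|$. For a class $\mathcal H$ of contrasts, put
$$N_{\mathcal H}(g)=\sup_{h\in\mathcal H}\|\Delta_g(h)\|_{(d)}/\|h\|_n,\qquad 0/0=0.$$
We write $N_{\rm pair}$ when $\mathcal H=\{F_s-F_{s'}\}$, and $N_{\rm span}$ when $\mathcal H$ is the span of the candidates. Let the columns of $D_g$ be the images under $\Delta_g$ of a $\|\cdot\|_n$-orthonormal basis of the span. Following the sparse principal component relaxation of d'Aspremont et al. (2007), define
$$N_{\rm sdp}(g)^2=\max\Big\{\operatorname{tr}(VD_gD_g^\top):V\succeq0,\ \operatorname{tr}V\le1,\ \sum_{j,k}|V_{jk}|\le d\Big\}.$$
Taking $V=vv^\top$ with $v$ a $d$-sparse unit vector shows that $N_{\rm span}\le N_{\rm sdp}$. Let $\hat g$ be the minimizer of smallest Euclidean norm of one of these three criteria. It uses no $\delta_i$ or $Y_i$ with $i\in I_2$.

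*Step 3.* On $I_2$, put $\tilde Y_i=\hat g_i+\delta_i(Y_i-\hat g_i)/\hat\pi_i$. In the simplex and cube problems, $\hat\omega$ minimizes $P_2(\tilde Y-\omega^\top F)^2$ over the weight set. In the selection problem, it minimizes over $\Lambda$ the Q-aggregation criterion (Dai et al., 2012; Lecué and Rigollet, 2014)
$$P_2(\tilde Y-\omega^\top F)^2+\sum_s\omega_sP_2(\tilde Y-F_s)^2 .$$

Polynomial time means polynomial in $(n,q,S)$. As is customary, real arithmetic and Gaussian or uniform sampling have unit cost, and we ignore numerical error in convex programming.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) (Selection) The procedure based on $N_{\rm pair}$ runs in polynomial time, and $\mathcal E(\hat\omega)=O_p\{\log(S)/n+\rho^2\}$.*

*(ii) (Averaging) In the simplex and cube problems there is a procedure with $\mathcal E(\hat\omega)=O_p(\psi_n+\rho^2)$.*

Theorem 1 shows that the propensity error $\sqrt\rho$ enters only through its fourth power, although $\hat g$ need not estimate $\mu$. The procedures in part (ii) use exhaustive search. The next result avoids it.

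**Theorem 2.** *Suppose that Assumptions 1–4 hold. In the simplex and cube problems, the procedure based on $N_{\rm sdp}$ runs in polynomial time, and*
$$\mathcal E(\hat\omega)=O_p\{\psi_n+\min(\sqrt S\rho^2\log q,\ \rho)\}.$$
*Plain inverse weighting, which takes $\hat g=0$, has regret $O_p(\psi_n+\rho)$.*

## 3. Statistical and computational lower bounds

We now show that the rates of Section 2 are sharp. Procedures may be randomized.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $d\le q^{1/2-\kappa}$ for a fixed $\kappa>0$. In each of the three problems there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\omega}\ \sup_{\mathcal P}\ \Pr\{\mathcal E(\hat\omega)\ge c(\psi_n+\rho^2)\}\ge1/3 .$$

Theorems 1 and 3 identify the minimax regret in probability, with no logarithmic gap. For the computational bound we need the hypergraphic planted clique conjecture; see Luo and Zhang (2022) and, for a partite version, Brennan and Bresler (2020).

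**Assumption 5.** Fix any $r\ge3$ and $\tau>0$, and let $k_N\le N^{1/2-\tau}$. Under the null hypothesis, each $r$-subset of $N$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly chosen $k_N$-subset are added. For every randomized polynomial-time test, the sum of the two error probabilities stays bounded away from zero as $N\to\infty$.

**Theorem 4.** *Suppose that Assumption 5 holds. Let $S=\lfloor n^a\rfloor$, $d=\lfloor n^b\rfloor$ and $n^3\le q\le n^{O(1)}$, where $a>0$ and $1/2<b<1$. Consider the simplex problem, or the cube problem with $a<1$. For every $\epsilon>0$ and every polynomial-time procedure,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \Pr\{\mathcal E(\hat\omega)>n^{-\epsilon}\min(\sqrt S\rho^2,\rho)\}\ge1/3 .$$

This gap appears even though the propensity score alone, and the weights with complete data, can each be estimated by convex programming. It also gives a conditional answer to the question about inverse weighting. In the regime of Theorem 4, when $S\ge\rho^{-2}$, plain inverse weighting has the best polynomial-time exponent.

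**Corollary 1.** *Take $S,d,q$ as in Theorem 4, now with any $0<b<1$. A procedure with regret $O_p(n^\epsilon\psi_n)$ for every $\epsilon>0$ exists if and only if $b$ is at most the value below. The last column assumes Assumption 5.*

| Problem | Any procedure | Polynomial time |
|---|---|---|
| Selection | $1/2$ | $1/2$ |
| Simplex | $1/2+\min(a,1/2)/2$ | $1/2+\{\min(a,1-a)\}_+/4$ |
| Cube ($a<1$) | $(1+a)/2$ | $\max(1/2+a/4,\ a)$ |

## 4. Proofs of all theorems

Constants $c,C$ depend only on the fixed parameters. We write $P$ for expectation over a new $X$, and $\sigma_i$ for independent fair signs. We use three known facts.

* *Contraction* (Meir and Zhang, 2003). If each $\varphi_i$ is $L$-Lipschitz, then for any function $A$,
$$E\sup_\theta\Big[\sum_i\sigma_i\varphi_i\{z_i(\theta)\}+A(\theta)\Big]\le E\sup_\theta\Big[L\sum_i\sigma_iz_i(\theta)+A(\theta)\Big].$$
* *Convex concentration* (Boucheron et al., 2013, Theorem 6.10). If $\Psi$ is convex and $\tau$-Lipschitz, then $\Psi(\sigma)\le E\Psi+\tau\sqrt{8x}$ with probability at least $1-e^{-x}$.
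* *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). With probability at least $1-2e^{-x}$, we have $|\sigma^\top H\sigma-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)$.

The first lemma is a standard Lasso bound (cf. Negahban et al., 2012).

**Lemma 1.** *With probability tending to one, $v=\hat\gamma-\gamma$ satisfies $\|v\|^2\le C\rho$ and $\|v\|_1\le4\sqrt d\|v\|$.*

**Proof.** Each coordinate of the score at $\gamma$ is an average of centered sub-Gaussian variables. Hence its sup-norm is at most $\lambda_n/2$ with probability tending to one. Let $D(v)\ge0$ be the remainder in the first-order expansion of the empirical loss at $\gamma$, and let $A$ be the support of $\gamma$. Optimality gives $D(v)\le\lambda_n(3\|v_A\|_1-\|v_{A^c}\|_1)/2$. This proves the second claim, and shows that $D(v)\le\frac32\lambda_n\sqrt d\|v\|$.

Choose a constant $T$ with $P\min\{(w^\top U)^2,T^2\}\ge1/(2K)$ for all unit $w$. Symmetrization and contraction give
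$$E\sup_{\|w\|_1\le4\sqrt d}\big|(P_0-P)\min\{(w^\top U)^2,T^2\}\big|\le C\sqrt\rho\to0 .$$
For $v\neq0$, put $w=v/\|v\|$ and $r=\min(\|v\|,1)$. The logistic loss has curvature bounded below on $[-K-T,K+T]$. By convexity, with probability tending to one, $cr^2\le D(rw)\le\frac32\lambda_n\sqrt d\,r$. Since $\rho\to0$, the first claim follows. ∎

The next lemma holds for every vector $h$. This is why the candidates may depend on $U$ in any way.

**Lemma 2.** *Let $I$ be $I_1$ or $I_2$. With probability tending to one, $(U_i)_{i\in I}$ is such that, for every $h\in\mathbb R^I$ and $x>0$,*
$$\Pr\nolimits_\sigma\Big\{\Big\|\sum_i\sigma_ih_iU_i\Big\|_{(d)}^2>C\|h\|^2(d\log q+x\log n)\Big\}\le e^{-x}.$$

**Proof.** Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres of all $d$-coordinate subspaces, with $|\mathcal V|\le(5q)^d$. Put $\tau^2=K^2\log(2n)$.

If $Ee^\zeta\le e^k$, then $E\exp\{(\zeta-k-\log n)_+\}\le1+1/n$. For independent copies, therefore, $\sum_i(\zeta_i-k-\log n)_+\le1+x$ with probability at least $1-e^{-x}$. Apply this to $\zeta=(v^\top U)^2/K^2$ with $k=\log2$. Apply it also to $\zeta=\|U_A\|^2/(4K^2)$, for which the net gives $Ee^\zeta\le2\cdot5^d$. Since $d\ge\log n$, a union bound shows that, with probability tending to one,
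$$\sum_i\{(v^\top U_i)^2-\tau^2\}_+\le Cd\log q,\qquad\sum_i(\|U_{iA}\|^2-Cd)_+\le Cd\log q\tag{4.1}$$
for all $v\in\mathcal V$ and $|A|=d$. Work on this event and take $\|h\|=1$.

At most $\log q$ indices have $h_i^2>1/\log q$. By the Cauchy–Schwarz inequality and (4.1), their contribution has squared $\|\cdot\|_{(d)}$-norm at most $Cd\log q$. Delete these indices, and let $Z$ be the remaining sum.

Put $s_j^2=\sum_ih_i^2U_{ij}^2$. By (4.1), $\sum_{j\in A}s_j^2\le Cd$ whenever $|A|=d$. Hoeffding's inequality gives $E_\sigma\max_jZ_j^2/s_j^2\le C\log q$. Hence $E_\sigma\|Z\|_{(d)}^2\le Cd\log q$.

Now let $\Psi(\sigma)=\max_{v\in\mathcal V}\sum_i\sigma_ih_i[v^\top U_i]_\tau$. Since $(z-[z]_\tau)^2\le(z^2-\tau^2)_+$, (4.1) gives $\|Z\|_{(d)}\le2\Psi+C\sqrt{d\log q}$. Contraction gives $E_\sigma\Psi\le E_\sigma\|Z\|_{(d)}$. As $\Psi$ is convex and $\tau$-Lipschitz, convex concentration completes the proof. ∎

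**Lemma 3.** *At the feasible point $g^\circ=(g_i^\circ)_{i\in I_2}$,*
$$N_{\rm pair}^2=O_p\Big(\rho+\frac{\log S\log n}n\Big),\quad N_{\rm span}^2=O_p\Big(\rho+\frac{S\log n}n\Big),\quad N_{\rm sdp}^2=O_p\Big(\sqrt S\rho\log q+\frac{S\log n}n\Big).$$

**Proof.** Condition on $I_0$ and pair the observations of $I_1$ with those of $I_2$. Swapping a pair preserves the joint law and $\|\cdot\|_n$, and reverses the sign of that pair's contribution to $\Delta_{g^\circ}$. We may thus replace $\Delta_{g^\circ}$ by $G_2-G_1$, where
$$G_k(h)=P_k(\sigma chU),\qquad c_i=g_i^\circ(1-\hat\pi_i),$$
and paired observations share a sign. Each criterion is a seminorm of the map $\Delta$, so by symmetry it suffices to treat $G_2$.

Apply Lemma 2 to the vectors $(c_ih(X_i))_i$. A union bound over pairs, with $x=3\log S$, proves the first claim. A union bound over a $1/2$-net of the $\|\cdot\|_n$-unit sphere of the span, with $x=3S$, proves the second.

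For the third, let $\phi$ be the vector of orthonormal basis functions and $z_i=c_i\phi(X_i)/\sqrt m$. Then $\sum_iz_iz_i^\top\preceq CI$, and $G_2$ has matrix $G=m^{-1/2}\sum_{I_2}\sigma_iU_iz_i^\top$. Put $u=\max_{i,j}|U_{ij}|$, so that $Eu^4\le C\log^2q$.

If $B_j$ has columns $U_{ij}z_i$, then $(GG^\top)_{jk}=\sigma^\top B_j^\top B_k\sigma/m$. Also $\|B_j\|\le Cu$ and $\|B_j\|_F\le Cu\sqrt S$. The Hanson–Wright inequality with $x=3\log q$ yields
$$\max_{j,k}\big|\{GG^\top-P_2(\|z\|^2UU^\top)\}_{jk}\big|=O_p(\sqrt S\log^2q/n).\tag{4.2}$$

We control $\|z_i\|^2$ by a leverage comparison, as in Cohen et al. (2015). With $h$ ranging over the span, let
$$w(x)=\sup_h\frac{h(x)^2}{h(x)^2+\sum_{i\in I_1}h(X_i)^2}\in[0,1].$$
Then $\|z_i\|^2\le Cw(X_i)$ for $i\in I_2$. The leverages of $m+1$ exchangeable points sum to at most $S$, so $Ew(X)\le S/(m+1)$. Given $I_1$, let $\bar D=P(wUU^\top)$. With $\tau$ as in Lemma 2,
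$$\|\bar D\|\le\tau^2Pw+C/n=O_p(S\log n/n).$$
Symmetrization, conditionally on $I_1$, gives
$$E\max_{j,k}\big|\{P_2(wUU^\top)-\bar D\}_{jk}\big|\le\frac{C\sqrt{\log q}}mE\Big[u^2\Big\{\sum_{I_2}w(X_i)^2\Big\}^{1/2}\Big]\le\frac{C\sqrt S\log^{3/2}q}n .$$
Together with (4.2), these bounds show that $\operatorname{tr}(VGG^\top)\le C\|\bar D\|+d\,O_p(\sqrt S\log^2q/n)$, uniformly over feasible $V$. ∎

**Lemma 4.** *Let $\hat g$ minimize a criterion $N$ with contrast class $\mathcal H$ (the span, for $N_{\rm sdp}$). Then $\tilde Y_i=\mu(X_i)+\varepsilon_i+e_i$. Given $I_0$, $I_1$ and all covariates, the $\varepsilon_i$ are independent, centered and bounded by $C$. Moreover,*
$$|P_2(eh)|\le B\|h\|_n\quad(h\in\mathcal H),\tag{4.3}$$
*where $B^2=O_p(\rho)$ and $B^2\le O_p(\rho)N(g^\circ)^2+O_p(\rho^2)$. All claims except the last also hold for $\hat g=0$.*

**Proof.** The decomposition holds with
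$$\varepsilon_i=\frac{\delta_iY_i}{\pi_i}-\mu(X_i)+\hat g_i\frac{\pi_i-\delta_i}{\hat\pi_i},\qquad e_i=g_i^\circ\frac{\pi_i-\hat\pi_i}{\pi_i}-\hat g_i\frac{\pi_i-\hat\pi_i}{\hat\pi_i}.$$
The claim on $\varepsilon_i$ follows because $\hat g$ is determined by the conditioning variables.

Put $t_i=(\gamma-\hat\gamma)^\top U_i$. Then $|e_i|\le C|t_i|$ and
$$|e_i-(g_i^\circ-\hat g_i)(1-\hat\pi_i)t_i|\le Ct_i^2 .$$
For $|t_i|\le1$ there is no clipping, and this is Taylor's theorem. For $|t_i|>1$ both terms are $O(|t_i|)$. By Lemma 1 and independence of the subsamples, $P_2t^2=O_p(\rho)$ and $P_2t^4=O_p(\rho^2)$.

Let $B$ be the smallest constant in (4.3). The Cauchy–Schwarz inequality gives $B^2\le CP_2t^2$. It also gives
$$|P_2(eh)|\le\big|(\gamma-\hat\gamma)^\top\{\Delta_{g^\circ}(h)-\Delta_{\hat g}(h)\}\big|+C(P_2t^4)^{1/2}\|h\|_n .$$
Separating the $d$ largest coordinates of $z$ shows that $|v^\top z|\le(\|v\|+\|v\|_1/\sqrt d)\|z\|_{(d)}$. Lemma 1 and $N(\hat g)\le N(g^\circ)$ now give the last claim. ∎

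**Lemma 5.** *Suppose that (4.3) holds for the pairwise contrasts in the selection problem, or for the span in the other two problems. Then $\mathcal E(\hat\omega)\le O_p(\psi_n)+CB^2$ with probability tending to one.*

**Proof.** Let $f_*$ be an optimal benchmark predictor and $h_\omega=\omega^\top F-f_*$.

*Selection and simplex.* We use offset complexities (Liang et al., 2015). Put $\Gamma_\omega=\sum_s\omega_s(F_s-f_*)^2$ for selection, and $\Gamma_\omega=h_\omega^2$ for the simplex. Let $\zeta_i$ be bounded variables that, given a $\sigma$-field containing the covariates, are independent and centered. We claim that, for fixed $\eta>0$ and $j=1,2$,
$$E\sup_{\omega\in\Lambda}P_j(\zeta h_\omega-\eta\Gamma_\omega)\le C_\eta\psi_n .\tag{4.4}$$

For one function $h$, Hoeffding's lemma gives $E\exp\{c\eta mP_j(\zeta h-\eta h^2)\}\le1$. The expected maximum over $T$ functions is thus at most $C\log(T)/(\eta m)$. For selection, the expression in (4.4) is linear in $\omega$, so the claim follows. For the simplex, maximizing over the whole span gives the bound $CS/(\eta m)$, which suffices if $S\le\sqrt n$.

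If $S>\sqrt n$, we use Maurey's argument. Put $L=\log(eS/\sqrt n)$ and $k=\lceil\sqrt{n/L}\rceil$. Let $\Lambda_k$ consist of the points of $\Lambda$ whose coordinates are multiples of $1/k$. Since $|\Lambda_k|\le(2eS/k)^k$,
$$1/k+\log|\Lambda_k|/n\le C\psi_n .\tag{4.5}$$
The average of $k$ candidates drawn independently from $\omega$ has pointwise mean $\omega^\top F$ and variance at most $1/k$. So the supremum in (4.4) exceeds the maximum over $\Lambda_k$ by at most $\eta/k$. This proves (4.4).

Let $\ell(x,\cdot)$ be $C$-Lipschitz on $[-2,2]$, with $\ell(x,0)=0$. Symmetrization with an independent sample, contraction and (4.4) give
$$E\sup_{\omega\in\Lambda}\{(P-P_j)\ell(\cdot,h_\omega)-\eta(P+P_j)\Gamma_\omega\}\le2E\sup_{\omega\in\Lambda}P_j(C\sigma h_\omega-\eta\Gamma_\omega)\le C_\eta\psi_n.\tag{4.6}$$
These suprema are nonnegative, so they are $O_p(\psi_n)$. Taking $\ell(x,y)=\pm y^2$ and $\eta=1/3$ shows that, uniformly in $\omega$,
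$$P\Gamma_\omega\le2P_2\Gamma_\omega+O_p(\psi_n),\qquad P_1\Gamma_\omega\le4P_2\Gamma_\omega+O_p(\psi_n).\tag{4.7}$$
For selection, this is obtained at the vertices and extended by linearity.

Write $h=h_{\hat\omega}$ and $\Gamma=\Gamma_{\hat\omega}$. Along the segment from the benchmark weights to $\hat\omega$, the criterion of Step 3 has nonpositive derivative at $\hat\omega$. In both problems this gives $P_2\{h^2-2(\tilde Y-f_*)h\}\le-P_2\Gamma/2$. With $\ell=h^2-2(\mu-f_*)h$, it follows that
$$\mathcal E(\hat\omega)=P\ell\le(P-P_2)\ell+2P_2(\varepsilon h)+2P_2(eh)-P_2\Gamma/2 .$$
By (4.3), together with Jensen's inequality in the selection problem, $2P_2(eh)\le B^2/\eta+\eta(P_1+P_2)\Gamma$. Now (4.4), (4.6) and (4.7) yield
$$\mathcal E(\hat\omega)\le O_p(\psi_n)+B^2/\eta+(10\eta-1/2)P_2\Gamma .$$
Take $\eta=1/20$.

*Cube.* Let $\phi$ now be an $L_2(P)$-orthonormal basis of the span, so that $\|\phi\|^2\le KS$. The matrix Chernoff inequality (Tropp, 2012) gives $I/2\preceq P_j\phi\phi^\top\preceq3I/2$ for $j=1,2$, except with probability $4Se^{-cn/S}\to0$.

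Write $h_{\hat\omega}=x^\top\phi$, $z=P\{\phi(\mu-f_*)\}$ and $\hat z=P_2\{\phi(\tilde Y-f_*)\}$. Then $\mathcal E=\|x\|^2-2z^\top x$. The population and empirical first-order conditions give $z^\top x\le0$ and $\|x\|^2\le2\hat z^\top x$. Thus $\|x\|^2\le\mathcal E\le2(\hat z-z)^\top x$, and so $\mathcal E\le4\|\hat z-z\|^2$. Finally,
$$\hat z-z=(P_2-P)\{\phi(\mu-f_*)\}+P_2(\phi\varepsilon)+P_2(\phi e).$$
Since $P(\mu-f_*)^2\le P\mu^2\le1$, the first two terms have expected squared norm at most $CS/n$. The third has norm at most $\sqrt3B$. ∎

**Proof of Theorem 1.** Since $\rho\log n\to0$, Lemmas 3 and 4 give $B^2=O_p\{\rho^2+\log(S)/n\}$ for $N_{\rm pair}$. Lemma 5 gives the rate in (i). The criterion $N_{\rm pair}$ is a maximum of at most $S^2$ convex functions, whose values and subgradients are found by sorting. Steps 1 and 3 are also tractable convex programs. This proves (i).

For the cube, and for the simplex with $S\le\sqrt n$, use $N_{\rm span}$. Then $B^2=O_p(\rho^2+S/n)$, and Lemma 5 applies. For the simplex with $S>\sqrt n$, apply (i) to the enlarged family $\{\omega^\top F:\omega\in\Lambda_k\}$. Maurey's argument gives $\min_{\Lambda_k}R\le\min_\Lambda R+1/k$, and (4.5) completes the proof. ∎

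**Proof of Theorem 2.** By semidefinite duality, minimizing $N_{\rm sdp}^2$ amounts to minimizing $t+d\max_{j,k}|Z_{jk}|$ over $g$, $t\ge0$ and symmetric $Z$, subject to
$$\begin{pmatrix}tI+Z&D_g\\D_g^\top&I\end{pmatrix}\succeq0 .$$
As $D_g$ is affine in $g$, this is a semidefinite program of polynomial size. Lemmas 3 and 4 give
$$B^2=O_p\{\min(\rho,\ \sqrt S\rho^2\log q+\rho S\log n/n)\}.$$
If $\psi_n=S/n$, then $\rho S\log n/n=o(\psi_n)$. Otherwise $\psi_n\ge n^{-1/2}$, and there are two cases. If $\rho\le n^{-1/2}$, then $B^2=O_p(\psi_n)$. If $\rho>n^{-1/2}$, then
$$\min(\rho,\rho S\log n/n)\le\rho\sqrt{S\log n/n}\le\sqrt S\rho^2\log q .$$
Lemma 5 now gives the first claim. For $\hat g=0$, use $B^2=O_p(\rho)$. ∎

**Proof of Theorem 3.** In all constructions $X=(U,F)$ and $Y\in\{-1,1\}$. It suffices to treat the two terms separately.

*The term $\psi_n$.* We adapt the constructions of Tsybakov (2003). Let $\gamma=0$, and let $U\sim N(0,I_q)$ be independent of $(F,Y)$. Take $\mu$ to be a benchmark predictor with $|\mu|\le1/2$. The regret is then $P(\hat\omega^\top F-\mu)^2$, and the Kullback–Leibler divergence between two samples is at most $CnP(\mu-\mu')^2$.

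Let $\xi_s$ be independent fair signs. For $k\le(S-1)/4$, there are at least $\exp\{ck\log(eS/k)\}$ vectors $x\in\{0,1\}^{S-1}$ of weight $k$ with mutual Hamming distances at least $k/2$ (Massart, 2007, Lemma 4.10). With $c_1$ small, use the following families.

* Selection: $F_s=\nu\xi_s$ and $\mu\in\{F_1,\dots,F_S\}$, with $\nu^2=c_1\log(S)/n$.
* Simplex: $F=(\xi_1,\dots,\xi_{S-1},0)$ and $\mu=\nu x^\top\xi$, with $\nu^2=c_1\log(eS/k)/n$. Take $k=\lfloor S/8\rfloor$ if $S\le\sqrt n$, and $k=\lceil\{n/\log(eS/\sqrt n)\}^{1/2}/8\rceil$ otherwise. Then $k\nu\le1/2$.
* Cube: $F_s=1\{J=s\}$ for uniform $J$, and $\mu=\nu\sum_{s<S}x_sF_s$, with $k=\lfloor S/8\rfloor$ and $\nu^2=c_1S/n$.

Each family has log-cardinality at least $cn\psi_n\to\infty$, and squared distances of order $c_1\psi_n$. Fano's inequality gives the bound.

*The term $\rho^2$.* We perturb both nuisance functions together, in the spirit of Robins et al. (2009) and Cai and Guo (2017). Under $Q_0$, let $U\sim N(0,I_q)$, and let $\delta$ and $Y$ be fair and independent of each other and of $U$.

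For $|A|=d$, put $t=1_A^\top U/\sqrt d$, $\alpha^2=\kappa\rho$ and $\chi(t)=\operatorname{sign}(t)1\{|t|\le1\}$. Under $Q_A$, keep the law of $U$ and take
$$\pi=\operatorname{expit}(\alpha t),\qquad\mu=-\alpha\chi(t)/(2\pi).$$
Then $\nu:=E_A Y=\frac\alpha2E\{\chi(t)\sinh(\alpha t)\}$ has order $\rho$ and does not depend on $A$. Take the constant candidates $F=(\nu,0,\dots,0)$. In all three problems the regret is $\nu^2\hat\omega_1^2$ under $Q_0$ and $\nu^2(1-\hat\omega_1)^2$ under $Q_A$.

The likelihood ratio of one observation is
$$L_A=1+(2\delta-1)\tanh(\alpha t/2)-\alpha\delta Y\chi(t).$$
For odd $f$ and standard normal $t,t'$ with correlation $r\ge0$, the Hermite expansion gives $0\le Ef(t)f(t')\le rEf(t)^2$. Hence $1\le E_0L_AL_{A'}\le1+\alpha^2|A\cap A'|/d$. For independent uniform $A,A'$, compare the hypergeometric moment generating function with the binomial one (Hoeffding, 1963). This gives
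$$E(E_0L_AL_{A'})^n\le Eq^{\kappa|A\cap A'|}\le(1+dq^{\kappa-1})^d\le\exp(q^{-\kappa})\to1 .$$
So the observed sample under $Q_0$, and under the mixture of the $Q_A$, differ by $o(1)$ in total variation. Under one of these laws the regret is at least $\nu^2/4$ with probability $1/2-o(1)$.

It remains to enforce overlap. Condition $Q_A$ on $|\alpha t|\le1$, an event that fails with probability $o(n^{-3})$ because $\rho\log n\to0$. This preserves the law of $(Y,\delta)$ given $X$. It changes the law of the sample by $o(1)$ in total variation, and each risk by $o(\rho^2)$. Before conditioning, every unit $v$ satisfies $Ee^{(v^\top U)^2/16}<3/2$ and $\Pr(|v^\top U|>1)>0.3$. Hence Assumption 2 holds after conditioning, for large $n$. ∎

**Proof of Theorem 4.** Put $r_n=n^{-\epsilon}\min(\sqrt S\rho^2,\rho)$. Suppose that, along a subsequence, a polynomial-time procedure has regret at most $r_n$ with probability at least $2/3$ throughout $\mathcal P$. We construct a test that contradicts Assumption 5.

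*Step 1: a planted matrix.* Let $u_0=\min(a/2,1-b)$, fix $0<\iota<\min(u_0/2,\epsilon/7)$, and put
$$u=u_0-\iota,\quad k=n^u,\quad M=\lfloor n^{2u+\iota}\rfloor,\quad l=\lceil b/u\rceil,\quad\alpha^2=n^{b-1-3\iota},\quad\beta^2=n^{b+u-1-2\iota}.$$
Then $M<\min(S,n)$ for large $n$. Also $\alpha$, $\beta$ and $\alpha\beta\sqrt k$ tend to zero polynomially, and $r_n=o(\alpha^2\beta^2)$.

Take a hypergraph of order $l+2$ on $(l+1)M$ vertices, with clique size $\lfloor(l+1)k\rfloor$. These parameters are covered by Assumption 5. Fix disjoint vertex sets $V_0$ of size $M$ and $V_1,\dots,V_l$ of size $\lfloor n^{b/l}M/(2k)\rfloor\le M$.

Form a binary matrix whose rows are the pairs $\{r,r'\}\subset V_0$ and whose columns are the elements of $V_1\times\dots\times V_l$. An entry records whether the corresponding hyperedge is present. Since $ul\le1$, there are at most $n^{b+(u+\iota)l}\le n^3$ columns. Pad the matrix with fair bits to $q$ columns.

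Under the null hypothesis all entries are independent and fair. Under the alternative, let $x\in\{0,1\}^M$ indicate the clique in $V_0$, let $y_{\{r,r'\}}=x_rx_{r'}$, and let $A$ be the set of columns contained in the clique. Entries on the support of $y1_A^\top$ equal one, and the rest are independent and fair. By Chebyshev's inequality, with probability tending to one, $k_0=\|x\|_0$ and $d_0=|A|$ satisfy
$$k/2\le k_0\le2k,\qquad3^{-l}d\le d_0\le d.\tag{4.8}$$

*Step 2: Gaussian entries.* This step is standard (Ma and Wu, 2015; Brennan et al., 2018). Let $\varphi$ be the standard normal density and $\lambda_0=1/\log n$. Let $p_1$ be the $N(\lambda_0,1)$ density conditioned on $(-\infty,1/(2\lambda_0)]$. For large $n$ we have $p_1\le2\varphi$, so $p_0=2\varphi-p_1$ is a density.

Replace each bit $j$ by a draw from $p_j$, using at most $n$ rounds of rejection sampling. Up to total variation $e^{-c\log^2n}$ per entry, a fair bit becomes $N(0,1)$ and a one becomes $N(\lambda_0,1)$. The total error is $o(1)$.

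Let $L=\lceil\log^2n\rceil$. Append $L-1$ independent standard normal variables to each entry, and apply an orthogonal matrix whose first column is $L^{-1/2}(1,\dots,1)^\top$. Given the clique, this yields $L$ independent matrices with independent Gaussian entries of variance one. Their common mean is $0$ under the null hypothesis and $\lambda y1_A^\top$ under the alternative, where $\lambda=\lambda_0/\sqrt L$.

*Step 3: a sample with missing responses.* Fix one such matrix $G$, and a guess of $(k_0,d_0)$ in the range (4.8). For $i\le n$, draw independently a uniform $\xi_i\in\{-1,1\}^M$, a fair sign $s_i$, and $W_i\sim N(0,1)$. Define
$$T_{i,\{r,r'\}}=\frac1{\lambda\sqrt{d_0}}\Bigg[\alpha s_i\Bigg\{\frac{1+\beta^2}{\binom{k_0}2}+\frac{2\beta^2\xi_{ir}\xi_{ir'}}{k_0}\Bigg\}+\frac{\beta W_i(\xi_{ir}+\xi_{ir'})}{(k_0-1)\sqrt{k_0}}\Bigg].$$

With probability tending to one, $\max_iW_i^2\le4\log n$ and the matrix $\Xi$ with rows $\xi_i^\top$ has $\|\Xi\|^2\le Cn$. We bound the three parts of $T$ on this event. The first has rank one. For the second, use $\sum_i(\xi_i^\top Z\xi_i)^2\le M\|\Xi\|^2\|Z\|_F^2$. The third is a multiple of $\operatorname{diag}(W)\Xi$ times the vertex–pair incidence matrix, whose squared norm is at most $2M$. Hence
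$$\|T\|^2\le\frac{Cn}{\lambda^2d}\Big(\frac{\alpha^2M^2}{k^4}+\frac{\alpha^2M}{k^2}+\frac{\beta^2M\log n}{k^3}\Big)\le n^{-\iota+o(1)} .$$

If $\|T\|>1$, abandon this copy. Otherwise we complete the noise as in Brennan and Bresler (2020). Let $U_i^\top$ be the rows of $TG+(I-TT^\top)^{1/2}G'$, where $G'$ has independent standard normal entries. Output
$$U_i,\qquad F_i=(\xi_i,0,\dots,0),\qquad\delta_i=(1+s_i)/2,\qquad\delta_iY_i=-\delta_i\operatorname{sign}(W_i).$$

Under the null hypothesis, for any guess, this is within $o(1)$ in total variation of a sample in which $U,F,\delta,Y$ are independent. That law belongs to $\mathcal P$, and under it the regret is $\sum_{r\le M}\hat\omega_r^2$.

*Step 4: the law under the alternative.* Suppose that the guess is correct. Put $H=x^\top\xi/\sqrt{k_0}$, $\varsigma^2=1+\beta^2H^2$ and $\theta=1_A/\sqrt{d_0}$. Summing over pairs,
$$\sum y_{\{r,r'\}}=\binom{k_0}2,\quad\sum y_{\{r,r'\}}\xi_r\xi_{r'}=\frac{k_0(H^2-1)}2,\quad\sum y_{\{r,r'\}}(\xi_r+\xi_{r'})=(k_0-1)\sqrt{k_0}H .$$
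So, up to $o(1)$ in total variation, the observations are independent with
$$U=(\alpha s\varsigma^2+\beta WH)\theta+Z,\qquad Z\sim N(0,I_q).$$

Given $(\xi,s)$, the index $t=\theta^\top U$ is $N(\alpha s\varsigma^2,\varsigma^2)$, and the rest of $U$ is independent noise. Bayes' formula gives
$$\Pr(\delta=1\mid\xi,U)=\operatorname{expit}(2\alpha t).$$
The propensity score is thus exactly logistic, with the $d$-sparse coefficient $2\alpha\theta$. This requires the factor $\varsigma^2$ in the mean. That factor is quadratic in $x$, which is why the rows were indexed by pairs.

With $\Phi$ the normal distribution function, Gaussian conditioning gives
$$\mu:=E\{-\operatorname{sign}(W)\mid\xi,U,\delta=1\}=2\Phi\{-\beta H(t-\alpha\varsigma^2)/\varsigma\}-1 .$$
Define the full-data law by letting $Y\in\{-1,1\}$ have mean $\mu$ given $(\xi,U,\delta)$. It is missing at random and produces the observed law above.

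The variable $(t-\alpha\varsigma^2)/\varsigma$ is $N(0,1)$ given $\xi$ and $s=1$, and $N(-2\alpha\varsigma,1)$ given $\xi$ and $s=-1$. For standard normal $Z_0$ we have $E\Phi(c+c'Z_0)=\Phi(c/\sqrt{1+c'^2})$. Therefore
$$E(Y\mid\xi)=\Phi(2\alpha\beta H)-1/2 .$$
By symmetry, $E(Y\xi)=\nu x$ with $\nu=E(YH)/\sqrt{k_0}$. Since $\alpha\beta|H|\le\alpha\beta\sqrt{k_0}\to0$, we have $c\alpha\beta\le E(YH)\le\alpha\beta$. Thus $\|\nu x\|\ge c\alpha\beta$ and $\|\nu x\|_1\to0$.

The weights $\nu x$ lie in the cube. They also give a point of the simplex when the remaining mass is put on a zero candidate. In both problems the regret is therefore $\sum_{r\le M}(\hat\omega_r-\nu x_r)^2$.

Now condition this law on $\{|\beta H|\le1,\ |2\alpha t|\le1\}$. This event depends only on $X$ and fails with probability at most $e^{-n^c}$. The sample law changes by $o(1)$, and all risks change by $o(r_n)$.

The conditioned law belongs to $\mathcal P$. Assumption 1 is immediate. Given $(\xi,s)$ with $|\beta H|\le1$, each unit projection $v^\top U$ was normal, with variance in $[1,2]$ and mean at most one in absolute value. So Assumption 2 follows as in the proof of Theorem 3. Assumption 4 holds because $\|\xi\|^2=M$ and the conditioned second moment matrix of $\xi$ is at least $I/2$.

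*Step 5: the test.* For each guess and each of the $L$ matrices, run Step 3 and the assumed procedure with fresh randomness. Record a vote if $\sum_{r\le M}\hat\omega_r^2>r_n$. Reject the null hypothesis if some guess receives more than $L/2$ votes.

Under the null hypothesis, the votes for one guess are independent and each has probability at most $1/3+o(1)$. There are at most $n^2$ guesses, so the rejection probability is at most $n^2e^{-cL}+o(1)\to0$.

Under the alternative, condition on a clique satisfying (4.8) and consider the correct guess. Since $r_n=o(\|\nu x\|^2)$, its votes are independent and each has probability at least $2/3-o(1)$. So the test rejects with probability tending to one. It runs in polynomial time, which contradicts Assumption 5. ∎

**Proof of Corollary 1.** Here $\rho=n^{b-1+o(1)}$ and $\psi_n=n^{p-1+o(1)}$, where $p$ is $0$, $\min(a,1/2)$ or $a$ in the three problems. By Theorems 1 and 3, the condition for arbitrary procedures is $2b-2\le p-1$. By Theorem 1(i), the same condition applies to polynomial-time selection. For the other two problems, Theorems 2 and 4 give the condition $\min(a/2+2b-2,\ b-1)\le p-1$, which can fail only if $b>1/2$. Solving for $b$ gives the table. ∎
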